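# ON HERSKOVITS' INTERIOR POINT TECHNIQUE WHEN STATIONARY POINTS ARE NOT ISOLATED

Claude

*Autonomous unpublished manuscript*

## Abstract

The global convergence theorem for Herskovits' feasible direction interior point algorithm relies on an isolation hypothesis about the stationary points. We study the same algorithm without that hypothesis, for inequality constrained problems with Lipschitz gradients, regular constraints and a compact level set. Compactness can be replaced by uniform bounds. We prove that all accumulation points are Karush-Kuhn-Tucker (KKT) points in three cases: when the constraints are linear or concave, when the deflection weights follow a simple adaptive rule, and, almost surely, when the weights are random with a bounded density. In each case the KKT residual exceeds $\varepsilon$ at only $O(\varepsilon^{-4}\log^2(1/\varepsilon))$ iterations as $\varepsilon\to0$. A family of bound constrained problems attains this order for every admissible update. Some restriction on the updates is necessary: with particular admissible ones, the algorithm has no KKT accumulation point on a smooth strongly convex problem.

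## 1. Introduction

We consider the nonlinear program

$$\underset{x}{\text{minimize}}\ f(x)\quad\text{subject to}\quad g(x)\le 0, \tag{1.1}$$

where $f:R^n\to R$ and $g:R^n\to R^m$ are smooth and need not be convex.

The algorithm of Herskovits [6], see also [7], generates strictly feasible points with decreasing objective values. Each iteration solves two linear systems. The first gives a descent direction $d_0$. The second bends it towards the interior by an amount of order $\|d_0\|^2$, shared among the constraints through a vector of weights $\omega$. The weights, a dual vector $\lambda$ and a matrix $B$ may be updated freely within fixed bounds.

Accumulation points of the iterates are stationary, but their multipliers might be negative. Theorem 4.7 of [6] concludes that they are KKT points under Assumption 4.1 of that paper. This requires the stationary points to be isolated, or to form isolated compact sets with a common active set. The theorem gives no rate.

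We make no assumption about the stationary set, and we change neither the direction nor the line search. Under the remaining hypotheses of [6], or uniform versions of them that need no compactness, Theorem 5.4 shows that every accumulation point is a KKT point in each of these cases:

- The constraints are linear or concave, and the updates are any admissible ones.
- The constraints are general, and $\omega$ follows an adaptive rule that needs no problem constants and no additional evaluations.
- The constraints are general, and $\omega$ is drawn at each iteration from a bounded density. Here the conclusion holds almost surely.

In all three cases the KKT residual, which includes the signs of the multipliers, exceeds $\varepsilon$ at no more than $C\varepsilon^{-4}\log^2(1/\varepsilon)$ iterations, plus lower order terms that depend on the run.

Two examples mark the limits of this result. Theorem 6.1 shows that the isolation hypothesis cannot be removed for all admissible updates at once, even for a strongly convex $C^\infty$ objective on the intersection of two balls. Theorem 6.2 shows that no admissible update improves the worst case order of the leading term, logarithms included. We leave open whether failure can occur with curved constraints when $B$, $\lambda$ and $\omega$ are all constant.

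Isolation hypotheses also appear in the related methods of [9] and [10]. They are avoided in [2] and [11] by using different search directions, which react to negative multiplier estimates even when $d_0$ vanishes. Methods that solve a convex subproblem at each step can have $O(\varepsilon^{-2})$ bounds; see [8] for a Fritz John residual. Our results concern the original algorithm, for which we know of no earlier result of the above kinds.

Wrong multiplier signs are also an obstacle for mirror descent. Arbitrarily long stagnation is shown in [4], and non-KKT accumulation for a nonconvex objective in [5]. Our first example shares with [5] the idea of circulating along a boundary curve on which a multiplier changes sign. It uses a spiral function of the "Mexican hat" type [1], [3]. Letting the deflection of each constraint depend on its multiplier estimate is an idea of [2].

Section 2 gives the hypotheses and Section 3 recalls the algorithm. Section 4 proves convergence for runs with a certain release property, and Section 5 establishes that property in the three cases. Section 6 contains the examples.

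## 2. The inequality constrained problem

### Notation

Let $\Omega=\{x: g(x)\le0\}$ and $\Omega_a=\{x\in\Omega: f(x)\le a\}$. The columns of $\nabla g(x)$ are the gradients $\nabla g_i(x)$. The *slacks* are $s_i(x)=-g_i(x)$, and $\hat s_i=\min\{s_i,1\}$. Norms are Euclidean.

A point $x\in\Omega$ is *stationary* if some $\lambda\in R^m$ satisfies $\nabla f(x)+\nabla g(x)\lambda=0$ and $s_i(x)\lambda_i=0$ for all $i$. It is a *KKT point* if, in addition, $\lambda\ge0$.

### Assumptions

**Assumption 2.1.** The set $\Omega_a$ contains the starting point $x^0$, $g(x^0)<0$, and $a-f\le \Delta_f$ on $\Omega_a$ for some finite $\Delta_f$.

**Assumption 2.2.** There are $r_0,L>0$ such that $f$ and the $g_i$ are continuously differentiable near $U=\{x:\operatorname{dist}(x,\Omega_a)\le r_0\}$. On $U$ their gradients are bounded by $L$ and Lipschitz with constant $L$.

**Assumption 2.3.** (*Regularity*) There is $\sigma_0>0$ such that, for all $x\in\Omega_a$ and $v\in R^m$,

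$$\|\nabla g(x)v\|^2+\sum_i\hat s_i(x)^2v_i^2\ge\sigma_0^2\|v\|^2 .$$

These assumptions follow from Assumptions 2.1 to 2.4 of [6], with smoothness understood on a neighbourhood of $\Omega_a$, as the line search requires. There $\Omega_a$ is compact and the active gradients are linearly independent. The quadratic form above is then positive definite at each point, and uniformly so by compactness.

### Definitions

**Definition 2.1.** The *KKT residual* of $(x,\lambda)\in\Omega\times R^m$ is

$$\mathcal R(x,\lambda)=\max\Big\{\|\nabla f(x)+\nabla g(x)\lambda\|,\ \max_i|\min\{s_i(x),\lambda_i\}|\Big\}.$$

It vanishes exactly when $x$ is a KKT point with multiplier $\lambda$.

## 3. The basic algorithm

The following is Algorithm I of [6]. Functions without an argument are evaluated at the current point $x$.

**ALGORITHM I**

*Parameters.* $\alpha,\eta,\nu\in(0,1)$ and $\varphi>0$.

*Data.* $x=x^0$, positive vectors $\lambda,\omega\in R^m$, and a symmetric positive definite matrix $B$.

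*Step 1. Search direction.*

(i) Find $(d_0,\lambda_0)$ such that

$$Bd_0+\nabla g\,\lambda_0=-\nabla f,\qquad \lambda_i\nabla g_i^Td_0+g_i\lambda_{0i}=0\quad(i=1,\dots,m). \tag{3.1}$$

Stop if $d_0=0$.

(ii) Find $(d_1,\lambda_1)$ such that

$$Bd_1+\nabla g\,\lambda_1=0,\qquad \lambda_i\nabla g_i^Td_1+g_i\lambda_{1i}=-\lambda_i\omega_i\quad(i=1,\dots,m). \tag{3.2}$$

(iii) If $\nabla f^Td_1>0$, let $\rho=\min\{\varphi\|d_0\|^2,\ (\alpha-1)\nabla f^Td_0/\nabla f^Td_1\}$. Otherwise let $\rho=\varphi\|d_0\|^2$.

(iv) Let $d=d_0+\rho d_1$ and $\bar\lambda=\lambda_0+\rho\lambda_1$.

*Step 2. Line search.* Take the largest $t\in\{1,\nu,\nu^2,\dots\}$ such that

$$f(x+td)\le f(x)+t\eta\nabla f^Td \tag{3.3}$$

and, for each $i$,

$$g_i(x+td)<0\ \text{ if }\bar\lambda_i\ge0,\qquad g_i(x+td)\le g_i(x)\ \text{ if }\bar\lambda_i<0. \tag{3.4}$$

*Step 3. Updates.* Replace $x$ by $x+td$, choose new $\lambda$, $B$, $\omega$, and return to Step 1. ∎

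### Assumptions

As in [6], the updates obey the following bounds, with fixed positive constants. We call such updates *admissible*.

**Assumption 3.1.** $0<\lambda_i\le\lambda^S$, and $\lambda_i\ge\lambda^I$ whenever $s_i\le\beta$. Here $\lambda^I\le\lambda^S$.

**Assumption 3.2.** $B$ is symmetric, with eigenvalues in $[\sigma_1,\sigma_2]$.

**Assumption 3.3.** $\omega^I\le\omega_i\le\omega^S$.

The pair $(d_0,\lambda_0)$ does not involve $\omega$. A rule for $\omega$ may therefore use the current $(d_0,\lambda_0)$ at no additional cost.

## 4. Global convergence

We begin with uniform estimates for one iteration. Lemmas 4.1 to 4.3 are quantitative forms of results in Section 4 of [6]. We then control the variation of the multipliers, and finally count the iterations at which one of them is negative.

A superscript $k$ refers to iteration $k$. We write $\delta=\|d_0\|$ and $\delta_k=\|d_0^k\|$. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the *data*, meaning $m$, the parameters of the algorithm and the constants in the assumptions.

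**Lemma 4.1.** Let $x\in\Omega_a$ be strictly feasible. For any $u\in R^n$ and $w\in R^m$, the system

$$Bp+\nabla g\,q=-u,\qquad \nabla g_i^Tp-(s_i/\lambda_i)q_i=-w_i\quad(i=1,\dots,m) \tag{4.1}$$

has a unique solution, and $\|p\|+\|q\|\le C(\|u\|+\|w\|)$.

*Proof.* Multiplying the first equation by $p$ and using the others gives

$$E:=p^TBp+\sum_i(s_i/\lambda_i)q_i^2=w^Tq-u^Tp. \tag{4.2}$$

We have $\sigma_1\|p\|^2\le E$. Since $\hat s_i^2\le s_i$, Assumption 2.3 gives

$$\sigma_0^2\|q\|^2\le(\sigma_2\|p\|+\|u\|)^2+\lambda^SE.$$

With $X=\|p\|+\|q\|$ and $Y=\|u\|+\|w\|$, it follows that $X^2\le C(XY+Y^2)$, so $X\le CY$. The case $Y=0$ shows that the square system is nonsingular. ∎

Both (3.1) and (3.2) have the form (4.1). Hence $d_1=D\omega$ and $\lambda_1=\tilde D\omega$ for matrices $D,\tilde D$ that do not depend on $\omega$, and

$$\delta+\|\lambda_0\|+\|D\|+\|\tilde D\|\le C,\qquad s_i|\lambda_{0i}|=\lambda_i|\nabla g_i^Td_0|\le C\delta . \tag{4.3}$$

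These constants do not depend on $\omega^I$ or $\omega^S$. If $d_0=0$, then $\lambda_0=0$ and $\nabla f=0$, so the algorithm stops only at a KKT point. In the rest of this section we suppose that it does not stop.

From now on $E$ is the quantity (4.2) for $(p,q)=(d_0,\lambda_0)$. We also put

$$Q_i(t)=g_i(x+td)-g_i(x)-t\nabla g_i^Td.$$

**Lemma 4.2.** We have $\nabla f^Td=-E+\rho\,\omega^T\lambda_0\le-\alpha E\le-\alpha\sigma_1\delta^2$, and

$$\frac1\rho=\max\Big\{\frac1{\varphi\delta^2},\ \frac{\omega^T\lambda_0}{(1-\alpha)E}\Big\}, \tag{4.4}$$

$$c\delta^2\le\rho\le\varphi\delta^2,\qquad \|d-d_0\|+\|\bar\lambda-\lambda_0\|\le C\delta^2,\qquad\|d\|\le C\delta, \tag{4.5}$$

$$s_i(x+td)=s_i\,(1-t\bar\lambda_i/\lambda_i)+t\rho\omega_i-Q_i(t). \tag{4.6}$$

If $t\|d\|\le r_0$, then $|Q_i(t)|\le\frac L2t^2\|d\|^2$.

*Proof.* By (4.2), $\nabla f^Td_0=-E$. By (3.1) and (3.2),

$$\nabla f^Td_1=-d_0^TBd_1-\lambda_0^T\nabla g^Td_1=\sum_i\big(\lambda_{1i}\nabla g_i^Td_0-\lambda_{0i}\nabla g_i^Td_1\big)=\omega^T\lambda_0 .$$

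This gives (4.4) and the first assertion. Then (4.5) follows from (4.3). Adding $\rho$ times (3.2) to (3.1) yields $\nabla g_i^Td=s_i\bar\lambda_i/\lambda_i-\rho\omega_i$, which is (4.6). The last assertion follows from Assumption 2.2. ∎

**Lemma 4.3.** The accepted steps satisfy $t\ge\tau$, where $\tau>0$ depends only on the data. Moreover,

$$\sum_k\Big(\delta_k^2+\sum_is_i^k(\lambda_{0i}^k)^2\Big)\le C. \tag{4.7}$$

*Proof.* By (4.3) and Lemma 4.2, there is $\tau_0\in(0,1]$, depending only on the data, such that every $t\in(0,\tau_0]$ satisfies

$$t\|d\|\le\min\{r_0,\beta/L\},\quad t|\bar\lambda_i|<\lambda^I,\quad Q_i(t)\le t\rho\omega_i,\quad \tfrac L2t\|d\|^2\le(1-\eta)\alpha E .$$

The last inequality gives (3.3). Formula (4.6) gives (3.4) if $\bar\lambda_i<0$, and also if $\bar\lambda_i\ge0$ and $s_i\le\beta$. In the remaining case, $s_i(x+td)\ge s_i-Lt\|d\|>0$.

Thus the accepted step is at least $\tau=\nu\tau_0$. The iterates stay strictly feasible in $\Omega_a$, and $f(x^k)-f(x^{k+1})\ge\eta\tau\alpha E^k$. Summation gives (4.7). ∎

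**Lemma 4.4.** There is $C_1$, depending only on the data, such that

$$\|\lambda_0^{k+1}-\lambda_0^k\|\le C_1(\delta_k+\delta_{k+1}).$$

*Proof.* If $\|x^{k+1}-x^k\|>r_0$, then $\delta_k\ge c$ and (4.3) suffices. Otherwise $|s_i^{k+1}-s_i^k|\le C\delta_k$. Put $v=\lambda_0^{k+1}-\lambda_0^k$. Subtracting the first equations of (3.1) at the two points gives $\|\nabla g(x^k)v\|\le C(\delta_k+\delta_{k+1})$. Also, by (4.3),

$$\hat s_i^k|v_i|\le s_i^k|\lambda_{0i}^k|+s_i^{k+1}|\lambda_{0i}^{k+1}|+|s_i^{k+1}-s_i^k|\,|\lambda_{0i}^{k+1}|\le C(\delta_k+\delta_{k+1}).$$

Assumption 2.3 at $x^k$ completes the proof. ∎

Condition (3.4) keeps a slack from decreasing while its multiplier is negative. We need it to increase. The term $t\rho\omega_i$ in (4.6) has this effect, unless the curvature term $Q_i(t)$ cancels it. The next definition limits such cancellations.

**Definition 4.1.** Let $\gamma\in(0,1]$. Iteration $l$ *stalls* on constraint $i$ if

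$$\bar\lambda_i^l<0,\qquad s_i^l\le\gamma,\qquad\delta_l\le\gamma,\qquad s_i^{l+1}-s_i^l<\gamma\delta_l^2 .$$

A run has the *release property* with constants $(\gamma,k_0)$ if, for all $k\ge k_0$ and all $i$, we have $\delta_k\le1$ and:

(R1) If $\lambda_{0i}^{k+1}<0$, then $s_i^{k+1}\ge\delta_k^4$.

(R2) For every $j\ge0$, at most $j/2+2\log(1/\delta_k)$ of the iterations $k+1,\dots,k+j$ stall on $i$.

Let $N(\varepsilon)$ be the total number of indices $k$ with $\mathcal R(x^k,\lambda_0^k)>\varepsilon$.

**Theorem 4.5.** Let Assumptions 2.1 to 2.3 and 3.1 to 3.3 hold. If an infinite run has the release property, then for $0<\varepsilon\le1/2$,

$$N(\varepsilon)\le C\varepsilon^{-4}\log^2(1/\varepsilon)+k_0+C\varepsilon^{-1}\log(1/\delta_{k_0}), \tag{4.8}$$

where $C$ depends only on the data and $\gamma$. In particular, $\mathcal R(x^k,\lambda_0^k)\to0$, and every accumulation point of $\{x^k\}$ is a KKT point.

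*Proof.* In this proof constants may depend on $\gamma$. If the residual exceeds $\varepsilon$, then $\sigma_2\delta_k>\varepsilon$, or $s_i^k(\lambda_{0i}^k)^2>\varepsilon^3$ for some $i$, or $\lambda_{0i}^k<-\varepsilon$ for some $i$. By (4.7), the first two alternatives occur at most $C\varepsilon^{-3}$ times.

Fix $i$. Call $k>k_0$ *bad* if $\lambda_{0i}^k<-\varepsilon$. Call $k>k_0$ *quiet* if

$$\lambda_{0i}^k\le-\varepsilon/2\quad\text{and}\quad\delta_k\le\zeta\varepsilon .$$

By (4.3) and (4.5), we can choose the constant $\zeta\le1/(4C_1)$ so small that quiet iterations satisfy

$$s_i\le\gamma,\qquad\delta\le\gamma,\qquad\|d\|\le r_0,\qquad\bar\lambda_i\le-\varepsilon/4 .$$

By (4.7), at most $C\varepsilon^{-2}$ bad indices are not quiet. It remains to count the others.

*Growth of the slack.* At a quiet iteration $l$, (3.4) and (4.6) give

$$s_i^{l+1}\ge s_i^l,\qquad s_i^{l+1}-s_i^l\ge c\varepsilon s_i^l-C\delta_l^2 .$$

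If $l$ does not stall, then $\delta_l^2\le(s_i^{l+1}-s_i^l)/\gamma$. Hence $s_i^{l+1}\ge e^{c_1\varepsilon}s_i^l$ for a constant $c_1\in(0,1]$.

Let $\{p+1,\dots,q\}$ be a maximal interval of quiet indices, with $p\ge k_0$ and possibly $q=\infty$. Take integers $p\le k<j\le q$. Applying (R1) at $k$, and (R2) to the iterations $k+1,\dots,j-1$, we obtain

$$1\ge s_i^j\ge\delta_k^4\exp\Big(c_1\varepsilon\Big[\frac{j-k-1}2-2\log\frac1{\delta_k}\Big]\Big)\ge\delta_k^5\,e^{c_1\varepsilon(j-k-1)/2}.$$

Since $\delta_p>0$, the interval is finite. With $c_2=c_1/10$,

$$\delta_k\le e^{-c_2\varepsilon(q-k-1)}\qquad(p\le k<q). \tag{4.9}$$

In particular, an interval with $p=k_0$ has at most $1+C\varepsilon^{-1}\log(1/\delta_{k_0})$ elements.

*The other intervals.* By (4.9), there is a positive integer $J\le C\varepsilon^{-1}\log(1/\varepsilon)$, the same for all intervals, such that

$$\sum_{p\le l\le q-J}\delta_l\le\zeta\varepsilon/2. \tag{4.10}$$

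Suppose that $p>k_0$ and that the interval contains a bad index $k$. Then

$$\sum_{l=p}^k\delta_l\ge\zeta\varepsilon. \tag{4.11}$$

Indeed, $p$ is not quiet. Either $\delta_p>\zeta\varepsilon$, or $\lambda_{0i}^p>-\varepsilon/2$. In the second case Lemma 4.4 gives $\varepsilon/2\le2C_1\sum_{l=p}^k\delta_l$.

By (4.10) and (4.11), $k>q-J$. So the interval contains at most $J$ bad indices. Moreover, the terms $\delta_l$ with $\max\{p,q-J+1\}\le l\le q$ add up to at least $\zeta\varepsilon/2$. The Cauchy-Schwarz inequality gives

$$\sum_{l=p}^q\delta_l^2\ge\frac{\zeta^2\varepsilon^2}{4J}.$$

The sets $\{p,\dots,q\}$ belonging to different intervals are disjoint. By (4.7), at most $CJ\varepsilon^{-2}$ of these intervals contain a bad index. Together they contain at most $CJ^2\varepsilon^{-2}$ bad indices. Summing over $i$ and adding the indices $k\le k_0$ proves (4.8).

Since $N(\varepsilon)$ is finite for every $\varepsilon$, the residual tends to zero. The last assertion follows because $\{\lambda_0^k\}$ is bounded and $\mathcal R$ is continuous. ∎

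## 5. Some convergent algorithms of the family

We now verify the release property. The updates of $\lambda$ and $B$ remain arbitrary, subject to Assumptions 3.1 and 3.2.

Given $\gamma_0>0$, call the pair $(k,i)$ *critical* if

$$\delta_k\le\gamma_0,\qquad s_i^k\le\gamma_0,\qquad\lambda_{0i}^k\le\gamma_0 .$$

This condition does not involve $\omega^k$. For all $\gamma$ sufficiently small in terms of $\gamma_0$ and the data, the following holds:

(∗) If iteration $k$ stalls on $i$, or if $\delta_k,\delta_{k+1}\le\gamma$ and (R1) fails at $(k,i)$, then $(k,i)$ is critical.

In the first case, (4.5) gives $\lambda_{0i}^k\le C\gamma^2$. In the second, Lemma 4.4 gives $\lambda_{0i}^k\le2C_1\gamma$, and $s_i^k\le s_i^{k+1}+C\delta_k\le C\gamma$.

**Lemma 5.1.** Suppose that, for some $\gamma_0>0$ and $k_1$, the accepted step satisfies

$$Q_i(t)\le\tfrac12t\rho\omega_i \tag{5.1}$$

at every critical pair with $k\ge k_1$. Then the release property holds with a constant $\gamma$ that depends only on the data and $\gamma_0$. For $k_0$ one may take any index $k_0\ge k_1$ such that $\delta_k\le\gamma$ for all $k\ge k_0$.

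*Proof.* After decreasing $\gamma_0$, critical pairs satisfy $s_i\le\beta$ and $\bar\lambda_i\le\lambda^I\le\lambda_i$. For those with $k\ge k_1$, (4.6) and (5.1) give $s_i^{k+1}\ge c\delta_k^2$. They also give $s_i^{k+1}-s_i^k\ge c\delta_k^2$ if $\bar\lambda_i^k<0$. Choose $\gamma\le\min\{c,1\}$ satisfying (∗). Then, for $k\ge k_0$, (R1) holds and no iteration stalls. An index $k_0$ as described exists by (4.7). ∎

**Linear or concave constraints.** If the $g_i$ are concave, then $Q_i(t)\le0$. So (5.1) holds at every iteration, for any admissible $\omega$.

**Adaptive update of ω.** For general constraints, keep a scalar $W$, initially equal to 1, and proceed as follows.

(i) Once $\lambda_0$ is known, set $\omega_i=W$ if $W\lambda_{0i}\le1$, and $\omega_i=1$ otherwise.

(ii) After the line search, double $W$ if $W\delta\le1$ and (5.1) fails for some $i$ with $W\lambda_{0i}\le1$. ∎

The test uses only values that the iteration has already computed.

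**Lemma 5.2.** The adaptive update satisfies Assumption 3.3, with $\omega^I=1$ and $\omega^S$ depending only on the other data. Every infinite run satisfies the hypothesis of Lemma 5.1 with $\gamma_0=1/\omega^S$.

*Proof.* Each line search ends, by the argument of Lemma 4.3 with the current bounds $1\le\omega_i\le W$. The constants below do not depend on $W$.

By (i) and (4.3), $\omega^T\lambda_0\le m+\sum_i|\lambda_{0i}|\le C$. Thus $\rho\ge c\delta^2$ by (4.4). If $W\delta\le1$, then

$$\|d\|\le\delta+CW\delta^2\le C\delta\le C/W.$$

Once $W$ exceeds a fixed constant, this implies $\|d\|\le r_0$ and $Q_i(t)\le Ct\delta^2\le\frac12t\rho W$. No doubling is then possible. So $W$ is bounded by a constant $\omega^S$ and changes finitely often.

With $\gamma_0=1/\omega^S$, critical pairs satisfy $W\delta\le1$ and $W\lambda_{0i}\le1$. After the last doubling they must therefore satisfy (5.1). ∎

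**Random update of ω.** Let $\mathcal F_k$ be the $\sigma$-field of the history before $\omega^k$ is drawn, including $x^k$, $\lambda^k$ and $B^k$. We require that, given $\mathcal F_k$, the vector $\omega^k$ has a density on $[\omega^I,\omega^S]^m$ bounded by a fixed constant. This constant is added to the data.

For example, one may take any measurable admissible rule and add to its components independent noise, uniform on a fixed interval $[0,\epsilon_0]$. The number $\epsilon_0>0$ may be arbitrarily small.

**Lemma 5.3.** For the random update there is $\gamma$, depending only on the data, such that almost surely the run either stops or has the release property with some finite $k_0$.

*Proof.* We first show that exact cancellation is unlikely. Let $(k,i)$ be critical, with $\gamma_0\le\beta$ so small that $\|d\|\le r_0$ for every admissible $\omega$. Fix $t\in[\tau,1]$ and all weights except $\omega_i$. A prime denotes differentiation with respect to $\omega_i$.

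By (4.4), $\rho$ is continuous in $\omega_i$, and smooth except at one point at most. Where the first term of (4.4) is the maximum, $\rho'=0$. Where the second is the maximum,

$$\omega^T\lambda_0\ge(1-\alpha)\sigma_1/\varphi,\qquad\rho'=-\rho\lambda_{0i}/\omega^T\lambda_0 .$$

Thus $-C\gamma_0\rho\le\rho'\le C\rho$. The vector $w=\rho\omega$ therefore satisfies $w_i'\ge(1-C\gamma_0)\rho$ and $\|w'\|\le C\rho$.

Now $d=d_0+Dw$, and (4.1) gives $\nabla g_i^TDw'=(s_i/\lambda_i)(\tilde Dw')_i-w_i'$. Since $\lambda_i\ge\lambda^I$,

$$\frac{\partial}{\partial\omega_i}s_i(x+td)=-t\nabla g_i(x+td)^TDw'\ge t\big(w_i'-C(s_i+\delta)\|w'\|\big)\ge t\rho(1-C\gamma_0).$$

Fix $\gamma_0$ so small that this is at least $c\delta^2$. The values of $\omega_i$ for which $s_i(x+td)$ lies in a given interval of length $\zeta\delta^2$ then have measure at most $\zeta/c$.

The accepted step belongs to the fixed finite set $\{\nu^j:j\ge0,\ \nu^j\ge\tau\}$. A union bound over this set and Fubini's theorem give, at critical pairs,

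$$\mathbb P\big(s_i^{k+1}\in[v,v+\zeta\delta_k^2]\ \big|\ \mathcal F_k\big)\le C_2\zeta \tag{5.2}$$

for any $\mathcal F_k$-measurable $v$ and $\zeta>0$. Choose $\gamma\le\min\{1,1/(4C_2)\}$ satisfying (∗). If the run stops, we set $\delta_k=0$ from then on and regard the events below as empty.

*Condition (R1).* Take $v=0$ and $\zeta=\delta_k^2$ in (5.2). The probability that $(k,i)$ is critical and $s_i^{k+1}<\delta_k^4$ is at most $C_2\mathbb E\,\delta_k^2$. These numbers are summable, because the bound (4.7) is deterministic. By the Borel-Cantelli lemma, the event occurs finitely often almost surely. Since $\delta_k\to0$, (∗) gives (R1) for all large $k$.

*Condition (R2).* A stall at $l$ implies $s_i^{l+1}\in[s_i^l,s_i^l+\gamma\delta_l^2]$, by (3.4). By (∗) and (5.2), its probability given $\mathcal F_l$ is at most $1/4$.

Let $X_j$ count the stalls on $i$ among $k+1,\dots,k+j$. Since $1+(e-1)/4<e^{1/2}$, the sequence $Z_j=\exp(X_j-j/2)$ is a nonnegative supermartingale with $Z_0=1$. Ville's inequality states that such a sequence ever exceeds $K$ with probability at most $1/K$. We apply it conditionally on $\mathcal F_{k+1}$, with $K=\delta_k^{-2}$. It shows that (R2) fails at $(k,i)$ with probability at most $\mathbb E\,\delta_k^2$. The Borel-Cantelli lemma gives (R2) for all large $k$. ∎

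We can now state the main result.

**Theorem 5.4.** Let Assumptions 2.1 to 2.3, 3.1 and 3.2 hold, together with one of the following:

(a) The $g_i$ are linear or concave, and $\omega$ satisfies Assumption 3.3.

(b) The weights follow the adaptive update.

(c) The weights follow the random update.

Then, almost surely in case (c), Algorithm I either stops at a KKT point or generates an infinite sequence with these properties:

1. $\mathcal R(x^k,\lambda_0^k)\to0$, and every accumulation point of $\{x^k\}$ is a KKT point.
2. The bound (4.8) holds with $C$ depending only on the data and with a finite $k_0$ depending on the run. Hence $N(\varepsilon)=O(\varepsilon^{-4}\log^2(1/\varepsilon))$ as $\varepsilon\to0$.

In case (a), $k_0$ may be any index from which $\delta_k$ stays below a threshold determined by the data.

*Proof.* Lemmas 5.1 to 5.3 give the release property, with $\gamma$ depending only on the data, and with $k_1=0$ in case (a). Theorem 4.5 then applies. ∎

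## 6. Two examples

### Failure on a strongly convex problem

In the first example the curvature cancels the deflection at every iteration. A flat spiral perturbation of the objective carries the iterates around a circle on the boundary. Each slack grows while its multiplier is negative, but contracts more during the rest of the turn.

**Theorem 6.1.** Let the parameters $\alpha,\eta,\nu,\varphi$ be given. There is a problem in $R^4$ with a strongly convex $C^\infty$ objective and two ball constraints, whose active gradients are linearly independent, with the following property. From every point of a nonempty open set of strictly feasible points, Algorithm I with $\lambda=(1,1)$ has admissible runs of both kinds

(i) $B^k=I$ for all $k$, and $\omega^k\to\frac1{2\varphi}(1,1)$,

(ii) $\omega^k=\frac1{2\varphi}(1,1)$ for all $k$, and $B^k\to I$,

for which no accumulation point is a KKT point and $\lim f(x^k)>\min_\Omega f$.

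*Proof.* *The problem.* Write $x=(y_1,y_2,u,z)$ and $\mathbf e=(0,0,0,1)$, and let $\theta$ be the polar angle of $(y_1,y_2)$. Put

$$g_{1,2}(x)=\tfrac12(\|x\|^2-1)\pm z,\qquad\Gamma=\{y_1^2+y_2^2=1,\ u=z=0\}.$$

The feasible set is compact. An active gradient $x\pm\mathbf e$ has norm $\sqrt2$, and the two are orthogonal when both constraints are active.

By strict concavity of the logarithm, $\log(1-\frac12\cos\theta)$ has negative mean. Choose $b\in(0,1-\eta)$ so small that the functions

$$\ell_{1,2}(\theta)=\log\big(1+b\mp\tfrac12\cos\theta\big)$$

have mean $-\ell_0<0$. Choose periodic functions $\Psi_i\ge1$ with $\Psi_i'=-\ell_i-\ell_0$.

The quadratic $f_0=b(y_1^2+y_2^2+u^2)-y_1z+z^2/b$ is positive definite, and

$$\nabla f_0+\mu_1\nabla g_1+\mu_2\nabla g_2=O(|z|),\qquad\mu_{1,2}=-b\pm y_1/2. \tag{6.1}$$

Let $\kappa>0$ be small, to be fixed in terms of $b$ only. For $A>0$ define

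$$\xi=1/u-\theta,\qquad h=A\exp\big(\kappa(2\sin\xi-1/u)\big)\quad(u>0),$$

and $h=0$ for $u\le0$. The function $h$ is $C^\infty$ where $(y_1,y_2)\ne0$, and all its derivatives vanish at $u=0$.

Let $\chi\ge0$ be a smooth cutoff equal to 1 near $\Gamma$, with compact support in $\{(y_1,y_2)\neq0\}$. Take $A$ so small that $f=f_0+\chi h$ is strongly convex. Its minimum is $f(0)=0$, the origin is feasible, and $f=b$ on $\Gamma$. By convexity, $\Gamma$ contains no KKT point.

*An invariant set.* Near $\Gamma$ we can use $(\theta,u,s_1,s_2)$ as coordinates, since $s_2-s_1=2z$ and $s_1+s_2=1-\|x\|^2$. We let $\theta$ range over $R$ and follow it continuously along the steps. Put

$$T(\theta)=\frac{e^{\kappa\theta}}{\kappa A},\qquad V_i=\log s_i+T(\theta)\Psi_i(\theta),$$

$$\mathcal V=\{\theta>\theta_0,\ \ |\xi+\pi/3|<\kappa,\ \ s_i>0,\ \ V_i<0\ \ (i=1,2)\}.$$

This set is open and nonempty. We show that it is invariant when $\theta_0$ is large.

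Below, terms written $O(\kappa)$ have constants that depend only on $b$. All other $O$ and $o$ terms refer to $\theta\to\infty$, uniformly in $\mathcal V$. In $\mathcal V$ we have

$$u=\frac1{\theta+\xi},\qquad\kappa hT=1+O(\kappa),\qquad s:=\max_is_i\le e^{-T}=o(h^2),$$

$$\nabla h=\kappa h\big[(1-2\cos\xi)u^{-2}\nabla u-2\cos\xi\,\nabla\theta\big]. \tag{6.2}$$

*The direction.* Let $P$ be the orthogonal projector onto the complement of $x$ and $\mathbf e$. Then $P\nabla\theta=\nabla\theta$ and $\nabla\theta\perp\nabla u$. Both $\|\nabla\theta\|$ and $\|P\nabla u\|$ equal $1+o(1)$.

Put $v=-P\nabla h/\|P\nabla h\|$ and consider the admissible choices

$$B=I+\sigma(vx^T+xv^T),\quad|\sigma|\le\sqrt h,\qquad\omega=(w,w),\quad\frac1{4\varphi}\le w\le\frac1\varphi .$$

All estimates below are uniform in $\sigma$ and $w$. By (3.1), $\nabla g_i^Td_0=O(s)$, so $(I-P)d_0=O(s)$. Since $PBP=P$, the first equation of (3.1) and (6.1) give

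$$d_0=-P\nabla h+O(s),\qquad\lambda_0=\mu+o(1). \tag{6.3}$$

In particular, $\kappa h/2\le\delta=O(hu^{-2})$ and $d_0=\delta v+O(s)$. Also $\omega^T\lambda_0=w(-2b+o(1))<0$, so $\rho=\varphi\delta^2$.

By (3.2), $x^Td_1=-w+O(s)$ and $PBd_1=0$. Hence $Pd_1=\sigma wv+O(s)$ and $d_0^Td_1=\sigma w\delta+O(s)$. It follows that

$$\frac{\|d\|^2-2\rho w}{\delta^2}=1-2\varphi w+2\varphi w\sigma\delta+O(\delta^2). \tag{6.4}$$

We make (6.4) vanish by the intermediate value theorem. For (i), take $\sigma=0$; there is a root $w=1/(2\varphi)+O(\delta^2)$. For (ii), take $w=1/(2\varphi)$; the expression has opposite signs at $\sigma=\pm\sqrt h$, because $\delta=o(\sqrt h)$.

*The unit step is accepted.* Now $Q_i(1)=\|d\|^2/2=\rho w$. So (4.6) and (6.3) give

$$s_i(x+d)=s_i(1-\bar\lambda_i),\qquad1-\bar\lambda_i=e^{\ell_i(\theta)}+o(1)>0. \tag{6.5}$$

Thus (3.4) holds with $t=1$.

By (6.5), the $z$ component of $d$ is $O(s)=o(\delta)$. Moreover, $\nabla^2h=o(1)$ along the step. Therefore

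$$f(x+d)-f(x)-\nabla f^Td=(b+o(1))\delta^2 .$$

On the other hand, $-\nabla f^Td\ge E\ge(1-o(1))\delta^2$. Since $b<1-\eta$, (3.3) holds with $t=1$.

*Invariance.* Let $\Delta$ denote the increment over this step. From $d=-P\nabla h+O(h^2u^{-4})$ and (6.2), we get

$$\Delta\theta=\kappa h(2\cos\xi+o(1)),\qquad\Delta u=-\kappa hu^{-2}(1-2\cos\xi+o(1)),$$

and consequently

$$\Delta\xi=\kappa hu^{-4}(1-2\cos\xi+o(1)).$$

So $\Delta\xi=o(1)$, and $\xi$ moves towards $-\pi/3$ whenever $|\xi+\pi/3|\ge\kappa/2$. The condition on $\xi$ is therefore preserved.

Next, $T\Delta\theta=1+O(\kappa)+o(1)$, so $\theta$ increases. By (6.5) and the mean value theorem,

$$\Delta V_i=\ell_i+(\kappa\Psi_i+\Psi_i')(1+O(\kappa))+o(1)=-\ell_0+O(\kappa)+o(1).$$

This is negative if we fix first $\kappa$ small, then $A$, and then $\theta_0$ large. Hence $\mathcal V$ is invariant.

Along a run in $\mathcal V$, the increments of $\theta$ are bounded away from zero as long as $\theta$ is bounded. Thus $\theta^k\to\infty$. It follows that $u^k$, the slacks and $\Delta\theta$ tend to zero. The set of accumulation points is exactly $\Gamma$, and $f(x^k)\to b>0$. ∎

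By Theorem 5.4, the adaptive update converges to the minimizer of this problem. The same is true almost surely after adding arbitrarily small uniform noise to the weights.

### A lower bound on the number of iterations

In the second example two multipliers take turns at being negative. Each turn is slightly too short to release the corresponding constraint.

**Theorem 6.2.** Fix the parameters of the algorithm and the constants in Assumptions 3.1 to 3.3. There is $c>0$ such that, for every sufficiently small $\varepsilon$, there are a $C^\infty$ problem in $R^3$ with two bound constraints and a starting point for which:

1. $\Omega_a$ is compact, and Assumptions 2.1 to 2.3 hold with constants independent of $\varepsilon$.
2. Every admissible run has $\mathcal R(x^k,\mu)>\varepsilon$ for all $\mu\in R^2$ and all $k\le c\,\varepsilon^{-4}\log^2(1/\varepsilon)$.
3. Every admissible run has $\delta_0\ge\varepsilon^3$ and $\sup_k\delta_k=O(\varepsilon)$.

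By the third property, Theorem 5.4(a) allows $k_0=0$, and the last term of (4.8) is $O(\varepsilon^{-1}\log(1/\varepsilon))$. So it is the leading term of (4.8) that is attained.

*Proof.* Put $w_-=\sigma_1/\lambda^S$ and $w_+=\sigma_2/\lambda^I$. Choose a smooth $2\pi$-periodic function $\psi_1$ equal to $-3$ on $[\pi,2\pi]$, and so large elsewhere that $\min\{w_-\psi_1,w_+\psi_1\}$ has mean at least 2. Let $\psi_2(v)=\psi_1(v+\pi)$. There are periodic $C^1$ functions $\Phi_i$ and a constant $M>0$ such that

$$|\Phi_i|\le M,\qquad w\psi_i\ge2+\Phi_i'\quad\text{for all }w\in[w_-,w_+]. \tag{6.6}$$

Let $F\ge-1$ be smooth and coercive, with bounded first and second derivatives, and with $F(v)=1-v$ for $v\le1$. Put $p=4M\varepsilon^2/\log(1/\varepsilon)$. For $x=(y,z_1,z_2)$, define $g_i=-z_i$ and

$$f(x)=F(py)+\varepsilon^2\sum_{i=1}^2\Big[\psi_i(y/\varepsilon)\sin(z_i/\varepsilon)+\log\cosh(z_i/\varepsilon)\Big].$$

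Take $x^0=(0,p^2,p^2)$ and $a=f(x^0)$. The $O$ and $o$ terms now refer to $\varepsilon\to0$, uniformly over admissible updates.

The function $f$ is coercive, with $a-\inf f=O(1)$. Everywhere, $\nabla f=O(\varepsilon)$ and $\nabla^2f=O(1)$. Assumption 2.3 holds with $\sigma_0=1$. This proves the first property, and Lemma 4.1 gives $\delta_k=O(\varepsilon)$.

Put $\bar z=p^2\varepsilon^{-7/4}=o(p)$, and consider an iterate with

$$0\le py\le1/2,\qquad0<z_i\le\bar z. \tag{6.7}$$

With $v=y/\varepsilon$, we have $\partial_yf=-p+O(\bar z)$ and $\partial_{z_i}f=\varepsilon(\psi_i(v)+o(1))$. Since $\lambda_i\ge\lambda^I$, the $z$ components of $d_0$ are $O(\bar z)$ by (3.1). The first equation of (3.1) and (4.5) then give

$$d_y=\frac p{B_{11}}(1+o(1)),\qquad d_{z_i}=o(p),\qquad\bar\lambda_i=\varepsilon(\psi_i(v)+o(1)).$$

Also $\delta$ is of exact order $p$. This completes the third property.

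Along the step $\partial_y^2f=o(1)$, so the Taylor remainder of $f$ is $o(p^2)$. Since $-\nabla f^Td\ge cp^2$, the step $t=1$ satisfies (3.3). It also satisfies (3.4), because $\bar\lambda_i/\lambda_i=O(\varepsilon)$ and

$$z_i^{k+1}=z_i^k(1-\bar\lambda_i/\lambda_i)+\rho\omega_i,\qquad0<\rho\omega_i\le Cp^2. \tag{6.8}$$

The increment $\Delta v=d_y/\varepsilon$ is $o(1)$, and $B_{11}/\lambda_i\in[w_-,w_+]$. By (6.6),

$$\frac{\bar\lambda_i}{\lambda_i}=\frac{\varepsilon^2}p\Delta v\Big[\frac{B_{11}}{\lambda_i}\psi_i(v)+o(1)\Big]\ge\frac{\varepsilon^2}p(\Delta v+\Delta\Phi_i)\ge c\varepsilon+\frac{\varepsilon^2}p\Delta\Phi_i .$$

The increments $\Delta\Phi_i$ telescope. While (6.7) holds, any product of $j$ consecutive factors $1-\bar\lambda_i/\lambda_i$ is therefore at most

$$\exp\big(2M\varepsilon^2/p-c\varepsilon j\big)=\varepsilon^{-1/2}e^{-c\varepsilon j}.$$

If (6.7) holds up to iteration $k$, then (6.8) gives

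$$z_i^{k+1}\le\varepsilon^{-1/2}\Big(p^2+Cp^2\sum_{j\ge0}e^{-c\varepsilon j}\Big)\le Cp^2\varepsilon^{-3/2}\le\bar z .$$

By induction, (6.7) persists until $py>1/2$. Since $d_y\le2p/\sigma_1$, it holds for all $k\le\sigma_1/(4p^2)$. This number is a constant multiple of $\varepsilon^{-4}\log^2(1/\varepsilon)$.

At each of these iterates, $\psi_i(v)=-3$ for some $i$, so $\partial_{z_i}f<-2\varepsilon$. But $\mathcal R(x,\mu)\le\varepsilon$ would require $\mu_i\ge-\varepsilon$ and $|\partial_{z_i}f-\mu_i|\le\varepsilon$, which is impossible. ∎
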